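\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SO}{\mathbb{SO}}
\newcommand{\SE}{\mathbb{SE}}
\newcommand{\cSO}{\mathcal{SO}}
\newcommand{\cSE}{\mathcal{SE}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\Span}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
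\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\section*{Structural Controllability of Bilinear Systems on $\SE(n)$ with\\ Linearly Dependent Entries and a Prescribed Number of Inputs}
\end{center}

\begin{abstract}
Dilip and Athalye characterized the structurally controllable zero patterns on the special Euclidean group $\SE(n)$ when the free entries are independent and the number of inputs is unlimited. We remove both assumptions. For $n\ge3$, $m\ge2$ and $k\ge0$, we give a necessary and sufficient graph condition for a pattern to be structurally controllable with $m$ inputs under every choice of at most $k$ linear relations on each control matrix. Apart from two explicit exceptions on $\SE(4)$, a pattern withstands $k$ arbitrary relations exactly when it withstands the loss of any $k$ links. We deduce the minimum number of inputs of a pattern and the exact threshold beyond which every linearly independent family of matrices in the pattern is controllable. We also obtain a criterion for controllability with drift and, for $n\neq4$, the sparsest patterns that withstand $k$ relations.
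\end{abstract}

\section{Introduction}
\label{sec:intro}

Structural controllability, introduced by Lin \cite{Lin}, asks what the positions of the zeros in a model say about its controllability. The remaining entries are usually treated as independent parameters. In a physical network they are often tied together, because two links use the same component or because a balance law fixes a weighted sum of gains. Such relations confine the parameters to a set of measure zero, about which a generic statement says nothing. For linear systems this has led to a theory of dependent parameters \cite{CM,LM}.

For driftless bilinear systems, Tsopelakos, Belabbas and Gharesifard \cite{TBG} characterized the structurally controllable patterns in the general and special linear Lie algebras. They also gave a probability one algorithm for the number of inputs. Wang et al.\ \cite{Wang} studied systems with drift on several matrix groups. On $\SO(n)$ they allow dependent entries in the drift and obtain sufficient conditions, with independent entries in an unlimited number of control matrices. On $\SE(n)$, Dilip and Athalye \cite{DA} represent rotations by solid edges and translations by broken edges. Their main theorem states that a pattern is structurally controllable if and only if both its graph and the solid part of its graph are connected. They refer to the algorithm of \cite{TBG} for the number of inputs, and note that link failures can be treated through edge connectivity.

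Subspaces of a zero pattern have also been studied in linear algebra. Li and Qiao \cite{LQ} considered the alternating matrices supported on a graph. They showed that the edge connectivity is the least codimension of a subspace that splits into two blocks under a congruence. Li et al.\ \cite{LQWWZ} proved results of the same type for irreducibility and, building on Meshulam \cite{Mesh}, for rank. They call such results inherited correspondences.

\subsection{Motivation and Contribution}
The criterion of \cite{DA} does not say how many inputs are needed, or whether controllability survives when entries are related. We answer the two questions together for $n\ge3$. Suppose that there are $m\ge2$ control matrices with a common pattern, and that each is subject to its own set of at most $k$ linear relations. Theorem \ref{thm:main} characterizes the patterns that are structurally controllable for every choice of the relations. The criterion consists of an edge connectivity condition and an analogue of Lin's condition on dilations, with two exceptions for $n=4$. The criterion of \cite{DA} is the case $k=0$, $m\ge n+1$.

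We also obtain the following.
\begin{itemize}
\item A criterion for one given system of relations, when the number of relations on each matrix is less than the minimum solid degree (Theorem \ref{thm:given}).
\item A formula for the minimum number of inputs (Corollary \ref{cor:inputs}).
\item A sharp condition under which all linearly independent realizations, and not only generic ones, are controllable (Corollary \ref{cor:all}).
\item A criterion for controllability with drift, where \cite{DA} obtains accessibility (Theorem \ref{thm:drift}).
\end{itemize}

Theorem \ref{thm:main} is an inherited correspondence in the sense of \cite{LQWWZ}. The connectivity results of \cite{LQ,LQWWZ} exclude a decomposition shared by a whole space of matrices. When $m$ is prescribed, one must also exclude invariant subspaces that move with the realization, and Example \ref{ex:sharp} shows that these can occur. Our main tool for this is Lemma \ref{lem:simple}: fewer relations than the minimum degree cannot force a repeated nonzero eigenvalue.

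\subsection{Organization}
Section \ref{sec:prelim} gives the definitions and states the problems. Section \ref{sec:main} contains the controllability criteria and examples. Section \ref{sec:sparse} determines the sparsest patterns, and Section \ref{sec:conclusion} concludes. The auxiliary lemmas are proved in the Appendix.

\subsection{Notation}
Throughout, $n\ge3$ and $[n]=\{1,\ldots,n\}$. The Lie algebras of $\SO(n)$ and $\SE(n)$ are $\cSO(n)$ and $\cSE(n)$. The standard unit vectors are $e_v$, the imaginary unit is $\ii$, and $x^*$ is the conjugate transpose of $x$. For real or complex vectors, $x\wedge y:=xy^\top-yx^\top$. A \emph{complex structure} is a matrix $J\in\cSO(n)$ with $J^2=-I$. A family of matrices is \emph{irreducible} if it has no common invariant subspace in $\C^n$ other than $0$ and $\C^n$. The cycle and the complete graph on $n$ vertices are $\cC_n$ and $\cK_n$. A graph is $(k+1)$-edge-connected if it stays connected whenever at most $k$ edges are deleted. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial.

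\section{Problem Statement and Preliminaries}
\label{sec:prelim}

\subsection{Controllability of Bilinear Systems on $\SE(n)$}
The elements of $\cSE(n)$ are the matrices
\[
B=\begin{bmatrix}A&b\\0&0\end{bmatrix},\qquad A\in\cSO(n),\quad b\in\R^n .
\]
We call $\pi(B):=A$ the rotation part of $B$. The map $\pi$ is a Lie algebra homomorphism. With $X(t)\in\SE(n)$, $B_i\in\cSE(n)$ and piecewise constant real inputs, consider
\begin{align}
\dot X(t)&=\Big(\sum_{i=1}^m u_i(t)B_i\Big)X(t),\label{eq:driftless}\\
\dot X(t)&=\Big(B_0+\sum_{i=1}^m u_i(t)B_i\Big)X(t).\label{eq:drift}
\end{align}
A system is controllable if every state can be reached from every other state. It is accessible if every reachable set has nonempty interior.

\begin{theorem}[\cite{JS}]
\label{thm:LARC}
System \eqref{eq:driftless} is controllable if and only if $B_1,\ldots,B_m$ generate $\cSE(n)$. System \eqref{eq:drift} is accessible if and only if $B_0,\ldots,B_m$ generate $\cSE(n)$.
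\end{theorem}

The next statement is the case of $\SE(n)$ in a theorem of Bonnard, Jurdjevic, Kupka and Sallet on semidirect products.

\begin{proposition}[\cite{BJKS}]
\label{prop:BJKS}
If $\Gamma\subseteq\cSE(n)$ generates $\cSE(n)$, then the matrices $\exp(tB)$ with $B\in\Gamma$ and $t\ge0$ generate $\SE(n)$ as a semigroup.
\end{proposition}

\subsection{Structural Controllability with Dependent Entries}
We use the graphs of \cite{DA}. A pattern $\Lambda$ is described by a simple graph $\cG$ with vertex set $[n+1]$ and edge set $\cE$. An edge $\{v,w\}$ with $v<w\le n$ is \emph{solid}, and its basis matrix is $e_v\wedge e_w$. An edge $\{v,n+1\}$ is \emph{broken}, and its basis matrix is $e_ve_{n+1}^\top$. The span of the basis matrices of all edges is $\cB_\Lambda\subseteq\cSE(n)$. The solid edges form a graph $\cG_s$ on $[n]$.

\begin{definition}
A tuple $(\cL_1,\ldots,\cL_m)$ of subspaces of $\cB_\Lambda$ is structurally controllable if \eqref{eq:driftless} is controllable for some $B_1\in\cL_1,\ldots,B_m\in\cL_m$. The pattern $\cB_\Lambda$ is $(m,k)$-structurally controllable if every $m$-tuple of subspaces of codimension at most $k$ in $\cB_\Lambda$ is structurally controllable.
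\end{definition}

For $k=0$ this is the $m$-structural controllability of \cite{DA}. A pattern is called structurally controllable if it is $m$-structurally controllable for some $m$. One matrix never generates $\cSE(n)$, so we take $m\ge2$ for \eqref{eq:driftless}.

\subsection{Problem Formulation}
\begin{problem}
\label{prob:1}
Given $m$ and $k$, characterize $(m,k)$-structural controllability in terms of $\cG$, and do the same for systems with drift.
\end{problem}
\begin{problem}
\label{prob:2}
Given $m$ and $k$, find the $(m,k)$-structurally controllable patterns with the fewest edges.
\end{problem}

\subsection{Preliminaries}
\label{subsec:prelim}
For $S\subseteq[n+1]$, let $N(S)$ be the set of vertices \emph{in $[n]$} that have a neighbor in $S$. It may intersect $S$. For $T\subseteq[n]$, put
\[
e(S,T):=\big|\big\{\{v,w\}\in\cE \mid v\in S,\ w\in[n]\setminus T\big\}\big| .
\]
This is the number of edges that must be deleted to achieve $N(S)\subseteq T$.

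A family in $\cSE(n)$ fails to generate $\cSE(n)$ in each of the following situations.
\begin{enumerate}[label=(O\arabic*)]
\item The rotation parts are block diagonal for a partition of $[n]$ into two nonempty sets.
\item The matrices have a common null vector, that is, they all annihilate one nonzero $x\in\R^{n+1}$.
\item The rotation parts commute with one complex structure.
\end{enumerate}
Indeed, each property passes to the generated Lie algebra, and $\cSE(n)$ has none of them.

On a product of matrix subspaces, each of the following properties is generic as soon as it holds at one point: generating $\cSE(n)$, having no common null vector, and being irreducible. Each says that a matrix with polynomial entries has full rank. For irreducibility this follows from Burnside's theorem.

\section{Main Results}
\label{sec:main}

Call the pair $(\cG_s,k)$ \emph{exceptional} if $n=4$ and the pair is $(\cC_4,1)$ or $(\cK_4,2)$.

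\begin{theorem}
\label{thm:main}
Let $n\ge3$, $m\ge2$ and $k\ge0$. If $(\cG_s,k)$ is exceptional, then $\cB_\Lambda$ is not $(m,k)$-structurally controllable. Otherwise the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item The pattern $\cB_\Lambda$ is $(m,k)$-structurally controllable.
\item Every pattern obtained by deleting at most $k$ edges of $\cG$ is $m$-structurally controllable.
\item The graph $\cG_s$ is $(k+1)$-edge-connected, and
\begin{equation}
\label{eq:expansion}
e(S,T)>k\quad\text{for all } S\subseteq[n+1],\ T\subseteq[n]\text{ with }|S|>m|T| .
\end{equation}
\end{enumerate}
\end{theorem}

We derive this from a criterion for a single tuple of subspaces.

\begin{theorem}
\label{thm:given}
Let $n\ge3$ and $m\ge2$, and let $\cG_s$ be connected with minimum degree $\delta$. Let $\cL_1,\ldots,\cL_m$ be subspaces of codimension less than $\delta$ in $\cB_\Lambda$. Then $(\cL_1,\ldots,\cL_m)$ is structurally controllable if and only if the following hold:
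\begin{enumerate}[label=(\alph*)]
\item The solid edges at which some matrix in $\bigcup_i\cL_i$ is nonzero form a connected graph on $[n]$.
\item Some $B_1\in\cL_1,\ldots,B_m\in\cL_m$ have no common null vector.
\item No complex structure commutes with all of $\bigcup_i\pi(\cL_i)$.
\end{enumerate}
Condition (c) can fail only if $\cG_s$ is $\cC_4$ or $\cK_4$ and every $\cL_i$ has codimension $\delta-1$.
\end{theorem}

\begin{proof}
Necessity follows from (O1)--(O3). Put $L_i=\pi(\cL_i)$. The codimension of $L_i$ in $\pi(\cB_\Lambda)$ is at most that of $\cL_i$ in $\cB_\Lambda$. The last assertion therefore follows from Lemma \ref{lem:unitary}.

Assume (a)--(c). By Lemma \ref{lem:fixed}, the family $\bigcup_iL_i$ is irreducible. The rotation parts of the tuple in (b) have no common null vector $x\in\R^n$, since $(x,0)$ would be one for the tuple itself. By Lemma \ref{lem:moving}, some tuple in $\prod_iL_i$ is irreducible.

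Hence a generic tuple $(B_1,\ldots,B_m)\in\prod_i\cL_i$ has irreducible rotation parts and no common null vector. The space $L_1$ contains a matrix of rank two, by \eqref{eq:star}. By Lemma \ref{lem:rotation}, we may choose such a tuple so that the closure of $\{\exp(t\pi(B_1))\mid t\in\R\}$ contains $\{\exp(tC)\mid t\in\R\}$ for some $C\in\cSO(n)$ of rank two. Let $\fg$ be the Lie algebra generated by the $B_i$. By Lemma \ref{lem:full}, the connected subgroup of $\SO(n)$ with Lie algebra $\pi(\fg)$ is closed. Thus $C\in\pi(\fg)$, and the same lemma gives $\pi(\fg)=\cSO(n)$.

The translations in $\fg$ form an $\cSO(n)$-invariant subspace of $\R^n$, which must be $0$ or $\R^n$. Suppose it is $0$. Then $\fg\cong\cSO(n)$ is semisimple, so the invariant hyperplane $\R^n\times\{0\}$ has an invariant complementary line in $\R^{n+1}$. Every element of $\fg$ maps $\R^{n+1}$ into the hyperplane, and so it annihilates this line. This contradicts the choice of the tuple. Therefore $\fg$ contains all translations and equals $\cSE(n)$.
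\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A matrix $A\in\cSO(4)$ commutes with $J=e_1\wedge e_2+e_3\wedge e_4$ if and only if
\begin{equation}
\label{eq:u2}
A_{14}=-A_{23},\qquad A_{13}=A_{24}.
\end{equation}
These are two relations on $\cK_4$, and one relation on the cycle $1,2,3,4$. By (O3), the exceptional cases are not $(m,k)$-structurally controllable. Now let $(\cG_s,k)$ be nonexceptional.

$(i)\Rightarrow(ii)$: Deleting an edge imposes one linear relation.

$(ii)\Rightarrow(iii)$: The edge connectivity follows from (O1). Suppose that $|S|>m|T|$ and $e(S,T)\le k$, and delete the edges counted by $e(S,T)$. Every matrix of the remaining pattern maps the vectors supported in $S$ to vectors supported in $T$. Any $m$ such matrices impose at most $m|T|<|S|$ equations on these vectors. They thus have a common null vector, contrary to (ii).

$(iii)\Rightarrow(i)$: Let each $\cL_i$ have codimension at most $k$. Edge connectivity gives $k<\delta$, so Theorem \ref{thm:given} applies. The space $\cL_1$ vanishes identically on at most $k$ edges, which gives (a). Lemma \ref{lem:rank} gives (b). If (c) failed, then $\cG_s$ would be $\cC_4$ or $\cK_4$ and $k=\delta-1$, which is exceptional.
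\end{proof}

By Section \ref{subsec:prelim}, condition (i) implies that almost every realization of each system of relations is controllable. Condition \eqref{eq:expansion} says that $|S|\le m|N(S)|$ holds for all $S$ after any deletion of at most $k$ edges. By Hall's theorem, each deletion can be tested by one bipartite matching computation between $[n+1]$ and $m$ copies of $[n]$. Hence (iii) can be decided in deterministic polynomial time for fixed $k$.

\begin{remark}
The same criterion covers homogeneous linear equations that couple different control matrices, provided each $B_i$ occurs in at most $k$ of them. The solution space then contains a product $\prod_i\cL_i$ of subspaces of codimension at most $k$, where $\cL_i$ is obtained by setting the other matrices to zero.
\end{remark}

Taking $k=0$ in Theorem \ref{thm:main} gives the number of inputs.

\begin{corollary}
\label{cor:inputs}
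Let $n\ge3$. The least $m$ for which a structurally controllable pattern is $m$-structurally controllable is
\[
\max\Big\{2,\ \max_{\emptyset\ne S\subseteq[n+1]}\Big\lceil \frac{|S|}{|N(S)|}\Big\rceil\Big\}.
\]
\end{corollary}

Taking $m$ large gives a statement about all realizations. Let $\lambda$ be the edge connectivity of $\cG_s$ and let $\beta$ be the number of broken edges. Put
\[
\kappa:=\begin{cases}\min\{\lambda-1,\beta\},&\text{if $\cG_s$ is $\cC_4$ or $\cK_4$},\\ \min\{\lambda,\beta\},&\text{otherwise.}\end{cases}
\]

\begin{corollary}
\label{cor:all}
Let $n\ge3$. System \eqref{eq:driftless} is controllable for all $B_1,\ldots,B_m\in\cB_\Lambda$ whose span has dimension greater than $|\cE|-\kappa$. Some subspace of $\cB_\Lambda$ of dimension $|\cE|-\kappa$ does not generate $\cSE(n)$.
\end{corollary}

\begin{proof}
With $n+1$ inputs, only $T=\emptyset$ occurs in \eqref{eq:expansion}. That condition then says that $\beta$ and all solid degrees exceed $k$. By Theorem \ref{thm:main}, the pattern is $(n+1,k)$-structurally controllable whenever $k<\kappa$. Hence every subspace of codimension less than $\kappa$ generates $\cSE(n)$. For sharpness, delete a minimum cut of $\cG_s$, delete all broken edges, or impose \eqref{eq:u2}, according to which term attains $\kappa$.
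\end{proof}

\begin{example}
On $\SE(3)$, take the solid edges $\{1,2\}$ and $\{2,3\}$. With the broken edge $\{1,4\}$ we obtain a pattern considered in \cite{DA}, and two inputs suffice. With the broken edge $\{2,4\}$ instead, $N(\{1,3,4\})=\{2\}$ and three inputs are needed. Both patterns satisfy the criterion of \cite{DA}.
\end{example}

\begin{example}
\label{ex:sharp}
Theorem \ref{thm:given} fails if codimension $\delta$ is allowed. Let $n=7$, take all broken edges, and take the solid edges $\{1,2\},\{3,4\},\{5,6\}$ and $\{v,7\}$ for $v\le6$. Then $\delta=2$. Let $m=2$ and define $\cL_1=\cL_2$ by $A_{12}=A_{34}=A_{56}$. The rotation parts are
\[
A_i=a_iJ_0+e_7\wedge y_i,\qquad J_0=e_1\wedge e_2+e_3\wedge e_4+e_5\wedge e_6,\qquad y_i\perp e_7 .
\]
Condition (a) is clear, and (c) holds because $n$ is odd. For (b), take $(A_1,b_1)=(J_0,e_7)$ and $(A_2,b_2)=(e_7\wedge e_1,0)$. However, $\Span\{e_7,y_1,J_0y_1,y_2,J_0y_2\}$ is always a proper subspace invariant under $A_1$ and $A_2$. So no realization is controllable.
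\end{example}

The next result completes the solution of Problem \ref{prob:1}.

\begin{theorem}
\label{thm:drift}
Let $n\ge3$, $m\ge1$ and $k\ge0$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item For all subspaces $\cL_0,\ldots,\cL_m$ of codimension at most $k$ in $\cB_\Lambda$, system \eqref{eq:drift} is controllable for some, and then for almost all, $B_0\in\cL_0,\ldots,B_m\in\cL_m$.
\item The same holds with accessibility in place of controllability.
\item The pair $(\cG_s,k)$ is not exceptional, and condition (iii) of Theorem \ref{thm:main} holds with $m+1$ in place of $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:LARC}, and Proposition \ref{prop:BJKS} with $\Gamma=B_0+\Span\{B_1,\ldots,B_m\}$. They show that controllability and accessibility of \eqref{eq:drift} are both equivalent to $B_0,\ldots,B_m$ generating $\cSE(n)$. Now use Theorem \ref{thm:main} for $m+1$ matrices.
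\end{proof}

\section{Sparsity and Structural Controllability}
\label{sec:sparse}

We turn to Problem \ref{prob:2}. A simple graph on $[n]$ has edge connectivity at most $n-1$, so we need $k\le n-2$. For $k=0$ and unlimited inputs, the sparsest patterns are the trees in which $n+1$ is a leaf \cite[Th.~4.1]{DA}. By Corollary \ref{cor:inputs}, such a tree needs two inputs if it is a path and $n$ inputs if it is a star. For $k\ge1$ and $n\ne4$, the optimal patterns do not depend on $m$.

\begin{theorem}
\label{thm:sparse}
Let $n\ge3$ and $m\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For $k=0$, the solutions of Problem \ref{prob:2} are the trees on $[n+1]$ in which $n+1$ is a leaf and $|S|\le m|N(S)|$ for all $S\subseteq[n+1]$.
\item For $n\ne4$ and $1\le k\le n-2$, the solutions are the patterns consisting of a $(k+1)$-edge-connected solid graph with $\lceil(k+1)n/2\rceil$ edges and any $k+1$ broken edges.
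\end{enumerate}
\end{theorem}

\begin{proof}
(i) At least $n-1$ solid edges and one broken edge are needed. The path $1,2,\ldots,n+1$ attains this bound and satisfies $|S|\le2|N(S)|$, because every vertex has a neighbor in $[n]$ and all degrees are at most two. The claim follows from Theorem \ref{thm:main}.

(ii) Put $d=k+1$. By Theorem \ref{thm:main}, every solid degree is at least $d$ and there are at least $d$ broken edges. Harary \cite{Harary} constructed $d$-connected graphs on $n$ vertices with $\lceil dn/2\rceil$ edges for $2\le d\le n-1$. It remains to show that every pattern described in (ii) satisfies \eqref{eq:expansion}.

Every vertex has at least $d$ neighbors in $[n]$, which settles the case $T=\emptyset$. Let $t=|T|\ge1$. By shrinking $S$, we may assume that $|S|=2t+1$. There are at least $d(2t+1)$ ordered adjacent pairs $(v,w)\in S\times[n]$. At most $2e(S,T)$ of them have $w\notin T$. The solid degrees in $T$ sum to at most $dt+1$, so at most $(d+1)t+1$ pairs have $w\in T$. For $t\ge2$ this gives
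\[
2e(S,T)\ge d(2t+1)-(d+1)t-1=k(t+1)>2k .
\]
For $t=1$, at most $|S|=3$ pairs have $w\in T$, and so $2e(S,T)\ge3d-3=3k>2k$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
For $n\ge3$, we characterized the patterns on $\SE(n)$ that are structurally controllable with a prescribed number of inputs under any $k$ linear relations on each matrix, with or without drift. Outside two cases on $\SE(4)$, it suffices to test the relations that delete links. For a given system of relations, our criterion requires codimension less than the minimum solid degree. Beyond that range further obstructions appear, as in Example \ref{ex:sharp}, and we have not classified them.

\appendix
\section{Appendix}
\subsection*{Auxiliary Results}

In Lemmas \ref{lem:simple}--\ref{lem:unitary}, $\cH$ is a graph on $[n]$ with minimum degree $\delta$, and $\cS\subseteq\cSO(n)$ is the span of the matrices $e_v\wedge e_w$ over its edges. For $T\subseteq[n]$, let $\cS(T)$ be the span over the edges that meet $T$. For a subspace $L\subseteq\cS$, put $L(T)=L\cap\cS(T)$. We omit the braces around a single vertex. If $L$ has codimension $k<\delta$, then
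\begin{equation}
\label{eq:star}
\dim L(v)\ge\deg v-k\ge1\qquad\text{for all }v\in[n].
\end{equation}
A nonzero element of $L(v)$ has the form $e_v\wedge b$. It has rank two, and its range contains $e_v$.

\begin{lemma}
\label{lem:simple}
Let $L\subseteq\cS$ have codimension $k<\delta$. Outside the zero set of a nonzero polynomial on $L$, the matrices in $L$ have constant rank and all their nonzero eigenvalues are simple.
\end{lemma}

\begin{proof}
The polynomial $\chi(t,A)=\det(tI-\ii A)$ on $\R\times L$ is real, homogeneous and monic in $t$. Its roots in $t$ are real because $\ii A$ is Hermitian. Its irreducible factors over $\R$ are homogeneous and may be taken monic in $t$. Write $\chi=t^rf$ with $t\nmid f$. If $f$ is squarefree, then $f(0,A)$ and the discriminant of $f(\cdot,A)$ are nonzero polynomials in $A$, and the lemma follows. So suppose that $g^2$ divides $\chi$ for an irreducible factor $g\ne t$.

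Let $q(A)$ be the sum of the squares of the roots of $g(\cdot,A)$. This is a nonzero positive semidefinite quadratic form, so $L_0=\{A\in L\mid q(A)=0\}$ is a proper subspace of $L$. A skew-symmetric matrix of rank two has no repeated nonzero eigenvalue. Hence $L(v)\subseteq L_0$ for all $v$. For $C\in L_0$, we have $q(A+\tau C)=q(A)$ for all real $\tau$. The coefficients of $g(\cdot,A+\tau C)$ are then bounded polynomials in $\tau$, and so
\begin{equation}
\label{eq:lineality}
g(t,A+C)=g(t,A)\qquad(A\in L,\ C\in L_0).
\end{equation}
This is the lineality property of hyperbolic polynomials \cite{Garding}.

\emph{Step 1: a set of vertices with large spaces $L(v)$.}
Choose a minimal $T\subseteq[n]$ with $L(T)\not\subseteq L_0$, and put $j=|T|$. Then $j\ge2$. For $U\subseteq[n]$, let $R(U)$ be the image of $\cS(U)$ in the $k$-dimensional space $\cS/L$. We claim that
\[
R(u)\not\subseteq R(T\setminus\{u,w\})\qquad\text{for all distinct }u,w\in T.
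\]
Suppose not. Write any $A\in L(T)$ as $A'+A''$ with $A'\in\cS(u)$ and $A''\in\cS(T\setminus u)$. Choose $C\in\cS(T\setminus\{u,w\})$ with $A'-C\in L$. Then
\[
A=(A'-C)+(A''+C)\in L(T\setminus w)+L(T\setminus u)\subseteq L_0,
\]
contrary to the choice of $T$.

Given $v\in T$, list $T$ as $v=v_1,v_2,\ldots,v_j$. By the claim with $w=v_j$, the spaces $R(\{v_1,\ldots,v_p\})$, $1\le p\le j-1$, are strictly increasing. Thus $\dim R(v)\le k-(j-2)$, and
\begin{equation}
\label{eq:large}
\dim L(v)=\deg v-\dim R(v)\ge j-1\qquad(v\in T).
\end{equation}

\emph{Step 2: a Hermitian form with few negative eigenvalues.}
Choose $A_0\in L(T)\setminus L_0$. After changing its sign if necessary, $g(\cdot,A_0)$ has a root $\theta>0$. By \eqref{eq:lineality}, $\theta$ is a repeated eigenvalue of $\ii A$ for every $A$ in the affine space $A_0+(L_0\cap L(T))$. Fix $A$ in this space for which the multiplicity $\mu\ge2$ is least, and put $M=\theta I-\ii A$.

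The principal submatrix of $M$ on $[n]\setminus T$ is $\theta I$. Hence a vector of $\ker M$ that vanishes on $T$ is zero. We can therefore choose $S\subseteq T$ with $|S|=\mu$, and a basis $(x_v)_{v\in S}$ of $\ker M$ such that $x_v$ agrees with $e_v$ on $S$. Complete it to a basis of $\C^n$ with the vectors $e_u$, $u\notin S$. In this basis the Hermitian form $M$ is $0\oplus M'$, where $M'$ is the principal submatrix on $[n]\setminus S$.

The matrix $M'$ is invertible, and it is positive definite on a subspace of codimension $j-\mu$. Consequently the nondegenerate Hermitian form
\[
h(y,z):=y^*(M')^{-1}z
\]
has at most $j-\mu\le j-2$ negative eigenvalues. A complex subspace on which $h$ vanishes identically thus has dimension at most $j-2$.

\emph{Step 3: a larger subspace on which $h$ vanishes.}
Fix distinct $v,w\in S$. Let $C=e_v\wedge b+e_w\wedge c$, with the two summands in $L(v)$ and $L(w)$. Let $C_{11},C_{21},C_{22}$ be the blocks of the form $(x,y)\mapsto x^*Cy$ in the basis of Step 2. The remaining block is $-C_{21}^*$. By the minimality of $\mu$, the matrix $M-\ii\tau C$ has rank at most $n-\mu$ for all real $\tau$. Its Schur complement therefore vanishes for small $\tau$:
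\[
\ii\tau C_{11}+\tau^2C_{21}^*(M'-\ii\tau C_{22})^{-1}C_{21}=0 .
\]
It follows that $C_{11}=0$ and $C_{21}^*(M')^{-1}C_{21}=0$. Let $b',c'$ be the restrictions of $b,c$ to $[n]\setminus S$. The columns of $C_{21}$ indexed by $v$ and $w$ are $-b'$ and $-c'$. Hence
\begin{equation}
\label{eq:isotropic}
h(b',b')=h(c',c')=h(b',c')=0 .
\end{equation}

The linear map $e_v\wedge b\mapsto b'$ is injective on $L(v)$. Indeed, suppose $b'=0$ and take $c=0$. Then $C$ is supported on $S\times S$, where it equals $C_{11}=0$. The same holds for $w$. By \eqref{eq:large}, the real spaces $Y_v$ and $Y_w$ of all such vectors $b'$ and $c'$ have dimension at least $j-1$.

By \eqref{eq:isotropic}, $h(y,y)=0$ on the real space $Y=Y_v+Y_w$. So $h=\ii\omega$ on $Y$ for a real alternating form $\omega$. Since $\omega(Y_v,Y_w)=0$, the radical of $\omega$ contains $Y_v\cap Y_w$. Therefore $\omega$ vanishes on a subspace of $Y$ of dimension at least
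\[
\tfrac12\big(\dim Y+\dim(Y_v\cap Y_w)\big)=\tfrac12(\dim Y_v+\dim Y_w)\ge j-1 .
\]
This subspace consists of real vectors, so its complex span has complex dimension at least $j-1$. The form $h$ vanishes on that span, which contradicts Step 2.
\end{proof}

The next lemma excludes invariant subspaces that move with the realization.

\begin{lemma}
\label{lem:moving}
Let $m\ge2$, and let $L_1,\ldots,L_m\subseteq\cS$ have codimension less than $\delta$. Suppose that $\bigcup_iL_i$ is irreducible and that some tuple in $\prod_iL_i$ has no common null vector. Then some tuple in $\prod_iL_i$ is irreducible.
\end{lemma}

\begin{proof}
Suppose that no tuple is irreducible. By Lemma \ref{lem:simple}, there are nonempty open sets $U_i\subseteq L_i$ on which the rank is constant and the nonzero eigenvalues are simple. We may also require that no tuple in $\prod_iU_i$ has a common null vector. For $A\in U_i$, number the nonzero eigenvalues of $\ii A$ in increasing order. The corresponding eigenlines depend continuously on $A$.

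A tuple $(A_1,\ldots,A_m)\in\prod_iU_i$ has an invariant subspace $W\neq0,\C^n$, and $W^\perp$ is invariant too. Each numbered eigenline lies in $W$ or in $W^\perp$. Label its number $+$ or $-$ accordingly. Both labels occur in the tuple, since otherwise $W$ or $W^\perp$ would be annihilated by all $A_i$. Let $F_i^\pm(A_i)$ be the sum of the eigenlines of $A_i$ with label $\pm$. Then
\begin{equation}
\label{eq:labels}
F_i^+(A_i)\perp F_l^-(A_l)\qquad\text{for all }i,l .
\end{equation}
There are finitely many labelings, and for each of them \eqref{eq:labels} is a closed condition. After shrinking the sets $U_i$, we may assume that one labeling, in which both labels occur, satisfies \eqref{eq:labels} on all of $\prod_iU_i$.

Let $W_i^\pm$ be the span of all $F_i^\pm(A)$ with $A\in U_i$. Different matrices of the tuple vary independently, so
\begin{equation}
\label{eq:cross}
W_i^+\perp W_l^-\qquad(i\ne l).
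\end{equation}
The space $W_i^++W_i^-$ contains the range of every matrix in $U_i$, and hence of every matrix in $L_i$. By \eqref{eq:star}, it is $\C^n$. A vector in $W_1^+\cap W_1^-$ is orthogonal to $W_2^-+W_2^+=\C^n$. Thus $\C^n=W_1^+\oplus W_1^-$.

We show that this sum is orthogonal. Let $P^\pm$ be its two projections, and put $A^\pm=P^\pm(\ii A)(P^\pm)^*$ for $A\in L_1$. These are Hermitian matrices with ranges in $W_1^\pm$. For $A\in U_1$, they are the spectral parts of $\ii A$ on $F_1^\pm(A)$. The polynomial identities
\begin{equation}
\label{eq:split}
\ii A=A^++A^-,\qquad A^+A^-=0
\end{equation}
therefore hold on $U_1$, and so on all of $L_1$.

Let $C\in L_1$ have rank two. Its two nonzero eigenvalues are simple, so by \eqref{eq:split} each of their eigenvectors lies in the range of $C^+$ or of $C^-$. As $C$ varies, these eigenvectors span $\C^n$, by \eqref{eq:star}. Hence those in $W_1^+$ span $W_1^+$, and those in $W_1^-$ span $W_1^-$. Take two of them, $x\in W_1^+$ and $y\in W_1^-$. After real rescaling, the corresponding matrices $C,D\in L_1$ satisfy
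\[
\ii C=xx^*-\bar x\bar x^*,\qquad \ii D=yy^*-\bar y\bar y^* .
\]
Polarizing \eqref{eq:split} gives $C^+D^-+D^+C^-=0$. There are two cases.
\begin{description}
\item[Case I:] $C^-=0$ or $D^+=0$. Then $C^+D^-=0$, and so $x\perp y$.
\item[Case II:] $C^-\ne0$ and $D^+\neq0$. Then $C^+=xx^*$, $C^-=-\bar x\bar x^*$, $D^-=yy^*$ and $D^+=-\bar y\bar y^*$. The identity becomes $(x^*y)(x\bar y^\top+\bar yx^\top)=0$. The symmetrized product of two nonzero vectors is nonzero, so again $x\perp y$.
\end{description}
Thus $W_1^-=(W_1^+)^\perp$. By \eqref{eq:cross}, $W_i^\pm\subseteq W_1^\pm$ for all $i$. In particular, $W_1^+$ and $W_1^-$ are both nonzero. By its spectral decomposition, every matrix in $U_i$ preserves $W_1^+$, and then so does every matrix in $L_i$. This contradicts the irreducibility of $\bigcup_iL_i$.
\end{proof}

The first part of the following proof is a Euclidean version of an argument of Li and Qiao \cite[Prop.~5]{LQ}.

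\begin{lemma}
\label{lem:fixed}
Let $L_1,\ldots,L_m\subseteq\cS$ have codimension less than $\delta$. Suppose that the edges at which some matrix in $\bigcup_iL_i$ is nonzero form a connected graph on $[n]$. Then $\bigcup_iL_i$ is irreducible or commutes with a complex structure.
\end{lemma}

\begin{proof}
Let $P$ be a real symmetric matrix that commutes with the family. It preserves the range of a nonzero element of $L_1(v)$ and commutes with a quarter turn of this plane. So it is scalar on the plane, which contains $e_v$. Hence $P$ is diagonal, and by connectedness it is scalar.

Suppose the family is not irreducible. Write the orthogonal projection onto a nontrivial invariant subspace as $P+\ii Q$, with $P$ real symmetric and $Q$ real skew-symmetric. Both commute with the family. Hence $P$ and $Q^2$ are scalar, and $Q\ne0$. A real multiple of $Q$ is the required complex structure.
\end{proof}

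\begin{lemma}
\label{lem:unitary}
Let $\cH$ be connected, and let $L\subseteq\cS$ have codimension $k<\delta$. If $L$ commutes with a complex structure $J$, then $(\cH,k)$ is $(\cC_4,1)$ or $(\cK_4,2)$.
\end{lemma}

\begin{proof}
The range of an element of $L(v)$ is $J$-invariant, so $L(v)$ is the line spanned by $e_v\wedge Je_v$. It follows that $J\in\cS$. By \eqref{eq:star}, $\cH$ is regular of degree $\delta=k+1$. Also $n$ is even, and $\delta\ge2$ because $n\ge3$.

Let $v\ne w$ satisfy $Je_v\ne\pm e_w$, and put $\Pi=\Span\{e_v,e_w\}$. The space $\Pi\cap J\Pi$ is $J$-invariant and is not $\Pi$, so it is zero. Put $Z=\Pi\oplus J\Pi$. A matrix in $L(\{v,w\})$ maps $\Pi^\perp$ into $\Pi$, and hence $J\Pi^\perp$ into $J\Pi$. It therefore annihilates $Z^\perp=\Pi^\perp\cap J\Pi^\perp$.

The skew-symmetric matrices that annihilate $Z^\perp$ and commute with $J$ form a space of dimension four. For an orthonormal basis $z,z'$ of $Z\cap\Pi^\perp$, this space contains $D=z\wedge z'+Jz\wedge Jz'$. We have $z^\top Dz'=1+(z^\top Jz')^2\ne0$, so $D\notin L(\{v,w\})$. Let $\epsilon=1$ if $v,w$ are adjacent and $\epsilon=0$ otherwise. Then
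\begin{equation}
\label{eq:pair}
3\ge\dim L(\{v,w\})\ge2\delta-\epsilon-k=\delta+1-\epsilon .
\end{equation}

Suppose $\delta\ge3$. A nonadjacent pair satisfies $Je_v\ne\pm e_w$, because $J\in\cS$, and so it violates \eqref{eq:pair}. Hence $\cH$ is complete. Any pair with $Je_v\ne\pm e_w$ now gives $\delta=3$, so $\cH=\cK_4$ and $k=2$.

Suppose $\delta=2$. Then $k=1$, and we may take $\cH$ to be the cycle $1,2,\ldots,n$. If $n\ge6$, then $0=(J^2)_{v-1,v+1}=J_{v-1,v}J_{v,v+1}$ for all $v$ modulo $n$. So $J$ is supported on a perfect matching of the cycle, say $\{1,2\},\{3,4\},\ldots$. For $A\in L$, the identity $A=JAJ^\top$ gives $|A_{23}|=|A_{14}|=0$. The same holds at all $n/2$ edges outside the matching, which contradicts $k=1$. Hence $\cH=\cC_4$.
\end{proof}

The next two lemmas lead from irreducibility to the whole of $\cSO(n)$.

\begin{lemma}
\label{lem:rotation}
Let a subspace $L\subseteq\cSO(n)$ contain a matrix of rank two. For almost every $A$ in some open ball of $L$, the closure of $\{\exp(tA)\mid t\in\R\}$ contains $\{\exp(tC)\mid t\in\R\}$ for some $C\in\cSO(n)$ of rank two.
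\end{lemma}

\begin{proof}
Put $r=\lfloor n/2\rfloor$. Write $A=\sum_{p=1}^r\theta_p\,f_{2p-1}\wedge f_{2p}$ with orthonormal vectors $f_p$ and $\theta_1\ge\cdots\ge\theta_r\ge0$. On a small ball around the matrix of rank two, $\theta_1$ is a simple eigenvalue of $\ii A$. Hence $\theta_1$ and all symmetric polynomials in $\theta_2^2,\ldots,\theta_r^2$ are real analytic there. For $c\in\mathbb{Z}^r$ with $c_1\neq0$, consider
\[
\prod\big(c_1\theta_1\pm c_2\theta_{\sigma(2)}\pm\cdots\pm c_r\theta_{\sigma(r)}\big),
\]
where the product runs over all signs and all permutations $\sigma$ of $\{2,\ldots,r\}$. This function is analytic on the ball and nonzero at its center, so its zero set has measure zero. Thus, for almost every $A$, no integer relation among the $\theta_p$ involves $\theta_1$. By Kronecker's theorem, we can take $C=f_1\wedge f_2$.
\end{proof}

The following lemma is classical. Its second assertion is a case of a theorem of Kostant (see \cite[Ch.~1]{Katz}), and we include a direct proof.

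\begin{lemma}
\label{lem:full}
Let $\fh\subseteq\cSO(n)$ be a subalgebra that is irreducible on $\C^n$. Then the connected subgroup of $\SO(n)$ with Lie algebra $\fh$ is closed. If $\fh$ contains a matrix of rank two, then $\fh=\cSO(n)$.
\end{lemma}

\begin{proof}
By Schur's lemma, a central element of $\fh$ is scalar and hence zero. So $\fh$ is compact semisimple, and its group is compact by Weyl's theorem.

After an orthogonal change of basis, let $e_1\wedge e_2\in\fh$. Put $z=(e_1+\ii e_2)/\sqrt2$ and $V=\Span_\C\{e_3,\ldots,e_n\}$. The eigenspace decomposition of $\operatorname{ad}(e_1\wedge e_2)$ gives
\[
\fh\otimes\C=\fh_0\oplus(z\wedge Y)\oplus(\bar z\wedge\bar Y)
\]
for a subspace $Y\subseteq V$. Here $\fh_0$ commutes with $e_1\wedge e_2$, so it preserves $\C z$, $\C\bar z$ and $V$. Since $[D,z\wedge y]=Dz\wedge y+z\wedge Dy$ for $D\in\fh_0$, it preserves $Y$, and likewise $\bar Y$.

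If $y^\top y'=0$ for all $y,y'\in Y$, then $\C z\oplus\bar Y$ is a nontrivial invariant subspace. Hence $y^\top y'\ne0$ for some $y,y'\in Y$. For any $x\in Y$, the bracket $[z\wedge y,\bar z\wedge\bar x]$ lies in $\fh_0$, and so
\[
[z\wedge y,\bar z\wedge\bar x]\,y'=(y^\top y')\bar x-(\bar x^\top y')y\in Y .
\]
Thus $\bar Y=Y$. The subspace $\C z\oplus\C\bar z\oplus Y$ is then invariant, so $Y=V$. Therefore $\fh$ contains all $e_1\wedge e_p$, and these generate $\cSO(n)$.
\end{proof}

The last lemma excludes common null vectors. Its reduction to leading entries follows the idea of Meshulam \cite{Mesh}, which is also used in \cite{LQWWZ}.

\begin{lemma}
\label{lem:rank}
Let $m\ge2$, assume \eqref{eq:expansion}, and let $\cL_1,\ldots,\cL_m$ have codimension at most $k$ in $\cB_\Lambda$. Then some $B_1\in\cL_1,\ldots,B_m\in\cL_m$ have no common null vector.
\end{lemma}

\begin{proof}
Let $D_\tau$ be the diagonal matrix with entries $\tau^{2^v}$, $v\in[n+1]$. The map $B\mapsto D_\tau BD_\tau$ multiplies the basis matrix of $\{v,w\}$ by $\tau^{2^v+2^w}$. These exponents are distinct, and we order the edges by them. By Gaussian elimination, $\cL_i$ has a basis whose elements have distinct largest edges. These edges form a pattern $\Lambda_i$ that omits at most $k$ edges of $\cG$. Every matrix in $\cB_{\Lambda_i}$ is the limit of $D_\tau B(\tau)D_\tau$ as $\tau\to\infty$, for suitable $B(\tau)\in\cL_i$. Having no common null vector is an open condition, and it is unchanged by this scaling. So it suffices to treat the case $\cL_i=\cB_{\Lambda_i}$.

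Fix $i$, and take neighbors in the graph of $\Lambda_i$. By \eqref{eq:expansion}, $|S|\le m|N(S)|$ for all $S$. Let $x\in\R^{n+1}$ have support $S\ne\emptyset$. Let $S_1$ be the set of vertices in $S$ that have a neighbor in $S\cap[n]$, and put $S_0=S\setminus S_1$. Then $N(S_0)$ is disjoint from $S$. The space $\cB_{\Lambda_i}x$ contains the following vectors.
\begin{itemize}
\item For each $w\in N(S_0)$, an edge from $S_0$ to $w$ yields $e_w$.
\item Each component $Z$ of the solid graph induced on $S_1\cap[n]$ has at least two vertices. The edges of a spanning tree yield $|Z|-1\ge|Z|/2$ independent vectors $x_we_v-x_ve_w$ supported in $Z$.
\item If $n+1\in S_1$, a broken edge yields some $e_v$ with $v\in S$. Unlike all the preceding vectors, it is not orthogonal to $x$.
\end{itemize}
These vectors are linearly independent. Hence
\[
\dim\big(\cB_{\Lambda_i}x\big)\ge\frac{|S_0|}{m}+\frac{|S_1|}{2}\ge\frac{|S|}{m}.
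\]
Summing over $i$, we see that the tuples annihilating $x$ form a subspace of codimension at least $|S|$ in $\prod_i\cB_{\Lambda_i}$. The lines spanned by vectors with support $S$ form a semialgebraic family of dimension $|S|-1$, and there are finitely many $S$. The tuples with a common null vector therefore form a semialgebraic set of codimension at least one.
\end{proof}

\end{document}
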